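# A Three-Halves Law for Latent-Kernel Few-Step Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models draw the tokens of one step independently, and they pay for the lost correlation with extra steps. Latent-kernel flow maps replace each step by a mixture of $M$ product distributions and fit it by likelihood. We ask *how many factorized steps such a mixture can save*, and we determine the largest possible saving up to logarithmic factors. Error is measured by the excess training loss, which is the KL divergence between trajectories. For every distribution, if $M$-component kernels have bounded error at step size $1/J$, then so does a factorized sampler with $\widetilde O(J^{3/2}\min\{M,J\}^{1/2})$ steps. For every $M\ge2$, some binary distribution attains this bound. Thus two components can reduce $\Theta(L)$ steps to $\widetilde O(L^{2/3})$ on sequences of length $L$, no fixed number of components improves this exponent, and polynomially many give at most a quadratic speedup. The gain requires redrawing the latent, since one draw per sequence saves only logarithmic factors. The main tool is a potential function that bounds how quickly new correlation can appear while successive steps remain close to small mixtures.

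## 1 Introduction

A masked diffusion model generates a sequence by revealing a random set of positions at each step (Sahoo et al., 2024). The new tokens are independent given the current state, so accuracy requires small steps. Ahmed et al. (2026) propose Latent-Kernel Discrete Flow Maps (LKF), which use the transition

$$\Psi_{t\to s}(x_s\mid x_t)=\sum_{k=1}^M w_k(x_t,t,s)\prod_{i=1}^L P_i(x_s^i\mid x_t,k,t,s)\tag{1}$$

and train it by likelihood, without a teacher. We call Eq. (1) a *rank-$M$ kernel*.

The purpose of the mixture is to save steps, but its theory concerns a single transition. One transition can carry up to $(L-1)\log M$ nats of total correlation, and parity needs exponentially many components (Ahmed et al., 2026). Neither fact gives an exchange rate between components and steps. The first is uninformative once $M$ reaches the vocabulary size, and parity is easy for a multistep factorized sampler.

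We find the best possible exchange rate. With logarithmic factors suppressed,

$$J\text{ steps of rank }M\quad\text{are worth at most}\quad J^{3/2}\min\{M,J\}^{1/2}\text{ factorized steps},$$

and some distributions achieve equality. Treating the steps one at a time gives only $J^2$. The smaller exponent arises because all the steps approximate conditionals of the same distribution, which ties their mixtures together.

We make four contributions.

1. We prove the upper bound for every distribution, every vocabulary, and the whole class in Eq. (1) (Theorem 1).
2. We attain it on binary strings built from Zipf-distributed dictionaries. A polynomial speedup already occurs at $M=2$ (Theorem 2).
3. We show that a latent held fixed along the trajectory, as in the LKF sampler, cannot give a polynomial speedup (Theorem 3).
4. We show that four components exceed the exponent $3/2$ if they are told in advance which positions will be revealed (Proposition 1).

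## 2 Related work

**Factorized samplers.** Chen et al. (2025) and Lavenant and Zanella (2025) express the factorization error exactly through an information curve. Dmitriev et al. (2026), Wainwright (2026), and Secchi and Zanella (2026) develop versions for independent reveal times and optimize the schedule. We use their integral representation and geometric schedules. Together with the bound of Austin (2020) on the dual total correlation of a mixture, those ideas give the quadratic estimate behind Theorem 3. The improvement to $J^{3/2}\sqrt M$ and the matching construction are the new parts of this paper.

**Correlated steps.** Di4C distills into mixtures of products (Hayakawa et al., 2024), and LKF trains them directly. Other models use expert routing (Ivanov et al., 2026) or tractable correlated output layers (Li et al., 2026). We know of no earlier matching bounds on the speedup from $M$ components. Our first lemma uses the lifting argument from Theorem 1 of Ahmed et al. (2026).

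**Rigidity and random codes.** Exact low-rank structure in finitely many moments can determine a measure (Curto and Fialkow, 1996; Vandermeulen and Scott, 2019). Our upper bound is similar in spirit, but it tolerates error and an unrelated mixture at every state. Recovering a low-rank diagonal from off-diagonal entries is a classical idea in factor analysis. Our construction uses the sharp posterior transitions of random codes, which also appear in Wainwright (2026) and Chen and Wang (2026), and Maurey's sampling argument (Pisier, 1981).

## 3 Preliminaries and background

**Setup.** Let $X\sim P$ be a sequence of $L$ tokens from a vocabulary of size $V\ge2$. Draw reveal times $T_1,\dots,T_L$ uniformly from $(0,1)$, independently of each other and of $X$. The state $x_t$ shows $X^i$ if $T_i\le t$ and a mask otherwise. Write $q_{t\to s}$ for the transition of this Markov process. The factors in Eq. (1) are arbitrary distributions on tokens and the mask, so the latent may also affect which positions are revealed.

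Logarithms are natural, and $\lesssim$ hides absolute constants. For $\varepsilon\in(0,1]$, put $\Lambda_\varepsilon=\log(4L\log V/\varepsilon)$.

**Loss.** The smallest excess loss of the two-time likelihood objective is

$$\delta_M(t,s)=\inf_{\Psi\text{ of rank }M}\mathbb E\,\mathrm{KL}\big(q_{t\to s}(\cdot\mid x_t)\,\|\,\Psi(\cdot\mid x_t)\big).$$

The *rank-$M$ loss* of a grid $0=t_0<\dots<t_N=1$ is $\sum_j\delta_M(t_j,t_{j+1})$. By the chain rule, it is the smallest KL divergence between the true and generated trajectories, and it bounds the divergence between the outputs. At $M=1$ it is the usual expected output divergence given the reveal sets.

A flow map is trained over all start times. We therefore define $\Delta_M(J)$ as the mean rank-$M$ loss of the grid with interior points $(j+\theta)/J$, $0\le j<J$, where $\theta$ is uniform on $(0,1)$. This grid has $J+1$ steps. Corollary 1 treats the unshifted grid. The factorized sampler may use any grid, and $N(\varepsilon)$ denotes the fewest steps with which it reaches loss at most $\varepsilon$.

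**Dependence profile.** Let $H(t)=\mathrm H(x_t\mid T)$. This is a polynomial in $t$, and differentiation gives

$$H'(t)=\sum_i\mathrm H(X^i\mid x_t^{-i}),\qquad D(t):=-H''(t)=\sum_{i\ne j}\mathrm I(X^i;X^j\mid x_t^{-i,-j}).$$

Here the superscripts delete positions. Thus $H'/L$ is the optimal per-token denoising loss, $D\ge0$, and $\int_0^1D\le L\log V$. The best product approximation uses the marginals, so

$$\delta_1(t,s)=(s-t)H'(t)-H(s)+H(t)=\int_t^s(s-r)D(r)\,dr.\tag{2}$$

Let $I(t,u,s)$ be the mutual information between the tokens revealed in $(t,u]$ and those revealed in $(u,s]$, given $x_t$ and $T$. It equals $H(u)+H(t+s-u)-H(t)-H(s)$, and hence

$$I(t,u,s)=\int_t^s\min\{r-t,\,s-r,\,u-t,\,s-u\}\,D(r)\,dr.\tag{3}$$

## 4 Method

### 4.1 A potential for latent correlation

Divide the positions into bins by reveal time, with three bins per step. A rank-$M$ kernel describes the contents $y,y'$ of two different bins by an inner product $\langle z(y),z(y')\rangle$ in $\mathbb R^M$. This formula also has a diagonal $\|z(y)\|^2$, which no pair of different bins exhibits. After normalization and clipping, its expected logarithm is our potential. It measures how much the latent still has to say about one bin.

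Revealing a bin lowers the potential by at least the mutual information between two bins, up to a small error. Switching to the next kernel may raise it. However, two low-rank matrices that nearly agree off the diagonal also nearly agree on most of it. If each kernel has loss $\delta$, the rise is only about $\sqrt{M(\delta+1/J)}$. At $\delta=1/J$, the total mutual information between consecutive bins is therefore about $\sqrt{MJ}$. A factorized sampler reaches constant loss by dividing every step into that many parts.

### 4.2 A source that keeps the latent in use

To attain the bound, new correlation must keep appearing, mostly one alternative at a time. We concatenate independent segments, each of which is either uniform noise or a noisy word from a random dictionary. The word of rank $r$ has probability of order $1/(Jr)$.

At most times, a segment's posterior is nearly a product: either no word stands out, or one word has been identified. At an unpredictable time in between, a word competes with the uniform background. Zipf's law makes it rare for several words to compete at once. A small mixture can then serve whichever segments are undecided, and move on to others at the next step.

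## 5 Theoretical analysis

**The largest possible saving.**

> **Theorem 1 (Three-halves law).** Let $P$ be arbitrary, let $M,J\ge2$, and write $\Delta=\Delta_M(J)$. Then
> $$\frac1J\int_{1/J}^{1-1/J}D\;\lesssim\;\sqrt{\min\{M,J\}\,J\,(1+\Delta)}\;\log(MJ)+\Delta.$$
> If $\Delta\le1$, then for every $\varepsilon\in(0,1]$,
> $$N(\varepsilon)\lesssim\frac{J^{3/2}\min\{M,J\}^{1/2}\log(MJ)+\Lambda_\varepsilon\log M}{\varepsilon}.$$
> *Proof in Appendix A.3.*

By Eq. (2), the left side of the first bound is twice the interior contribution to $\Delta_1(J)$. In the regime of small per-step errors, the bound says that a mixture can at best square the per-step error and divide it by $M$. This holds up to logarithms and an additive $1/J$.

> **Theorem 2 (Attainment).** Let $J$ exceed an absolute constant, and take integers $2\le M\le J$ and $1\le G\le J/\log J$. There is a distribution on binary strings of length $L=GJ$ such that
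> $$\Delta_M(J)\lesssim\frac{L^2\log^2J}{MJ^3},$$
> while every $N$-step grid has factorized loss $\gtrsim L/N$. The rank-$M$ bound also holds on the grid $t_j=j/J$.
> *Proof in Appendix A.4.*

Take $G=\lfloor c\sqrt{MJ}/\log J\rfloor$ with $c$ small. Then $\Delta_M(J)\le1$ and

$$N(1)=\Theta(L)=\Theta\big(J^{3/2}\sqrt M/\log J\big).$$

For $M>J$, use the example with $J$ components. Theorem 1 is therefore tight up to logarithmic factors in both $J$ and $M$.

**The latent must be redrawn.** Consider a sampler on any $J$-step grid that draws a latent in $[M]$ at $d$ prescribed steps. Each draw may depend on the history. Given the history and the latents drawn so far, every transition is a product distribution.

> **Theorem 3 (Few draws).** If the KL divergence from the true trajectory law to this sampler's trajectory law is at most $\Delta$, then
> $$N(\varepsilon)\lesssim J\Lambda_\varepsilon\Big(1+\frac{\Delta+d\log M}{\varepsilon}\Big).$$
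> *Proof in Appendix A.5.*

A single LKF rollout has $d=1$. On the source above with $M=2$, it needs $\Omega(L/\log L)$ steps, whereas redrawing the latent needs $\widetilde O(L^{2/3})$. Taking $d=J$ shows that the quadratic ceiling holds on every grid.

**The standard grid.**

> **Corollary 1 (Unshifted steps).** Let $M\ge2$, and suppose that the grid $t_j=j/J$ has rank-$M$ loss at most $1$. With $J_*=\max\{J,\sqrt{L\Lambda_1}\}$,
> $$\int_{1/4}^{3/4}D\lesssim J_*^{3/2}\sqrt M\log(MJ_*).$$
> *Proof in Appendix A.6.*

Suppose the optimal per-token denoising loss falls by a constant between $t=1/4$ and $t=3/4$. For fixed $M$ and $V$, the corollary then forces $J=\widetilde\Omega(L^{2/3})$, whatever the network.

**Passing the barrier.** A kernel of the form (1) must use the same components for every set that might be revealed. Call a step *set-aware* if it first draws that set with its true law and then chooses an $M$-component mixture for it.

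> **Proposition 1 (Set-aware steps).** Let $X$ consist of $L/2$ independent pairs of equal fair bits, so that $N(1)=\Theta(L)$. Set-aware steps of size $1/J$ with $M=2^p$ components have total loss at most $1$ whenever $L\le J^{2-1/(p+1)}$.
> *Proof in Appendix A.7.*

Four set-aware components thus achieve the exponent $5/3$, which no fixed number of ordinary components can reach.

**Limitations.** The results concern the trajectory loss under random reveal times. A sampler judged only on its final output, or one that adapts its schedule to the state, may do better. On nonuniform latent grids we prove only the quadratic ceiling. Theorem 2 concerns optimal kernels for the two-time objective. It does not show that training finds them or that natural language attains the bound.

## 6 Conclusion

Up to logarithmic factors, $J$ likelihood-trained steps with $M$ components can replace $J^{3/2}\min\{M,J\}^{1/2}$ factorized steps, and no more. The second component changes the best exponent from $1$ to $3/2$, and further components contribute a factor $\sqrt M$ until the speedup becomes quadratic. Reaching this rate requires redrawing the latent, and showing the reveal set to the mixture can exceed it.

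## References

- Ahmed, M., Fan, Y.-T., Venkateswara, H., and Patterson, M. (2026). Latent-kernel discrete flow maps for few-step generation. arXiv:2607.27529.
- Austin, T. (2020). Multi-variate correlation and mixtures of product measures. *Kybernetika*. arXiv:1809.10272.
- Chen, S., Cong, K., and Li, J. (2025). Optimal inference schedules for masked diffusion models. arXiv:2511.04647.
- Chen, S., and Wang, L. (2026). Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.
- Curto, R., and Fialkow, L. (1996). Solution of the truncated complex moment problem for flat data. *Memoirs of the AMS*.
- Dmitriev, D., Huang, Z., and Wei, Y. (2026). Efficient sampling with discrete diffusion models: Sharp and adaptive guarantees. arXiv:2602.15008.
- Hayakawa, S., et al. (2024). Distillation of discrete diffusion through dimensional correlations. arXiv:2410.08709.
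- Ivanov, A., et al. (2026). E-MoE: Enhanced mixture-of-experts for non-factorized diffusion language models. arXiv:2609.37533.
- Lavenant, H., and Zanella, G. (2025). Error bounds and optimal schedules for masked diffusions with factorized approximations. Preprint.
- Li, I., et al. (2026). Breaking the factorization barrier in diffusion language models. arXiv:2603.00045.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Sahoo, S., et al. (2024). Simple and effective masked diffusion language models. *NeurIPS*.
- Secchi, C., and Zanella, G. (2026). Schedule optimization for tau-leaping in masked discrete diffusion. arXiv:2609.21960.
- Vandermeulen, R., and Scott, C. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*.
- Wainwright, M. (2026). The data geometry of masking diffusion: Certified-optimal schedules via unmasking growth complexity. arXiv:2608.13520.

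## A Proofs

### A.1 Lifting and refinement

> **Lemma 1 (Lifting).** Let $(Y,Y')\sim P$, and let $Q$ be a mixture of $M$ products with $\mathrm{KL}(P\|Q)=\delta$. Put $K=P(Y,Y')/(P(Y)P(Y'))$. For every $m\ge1$,
> $$\mathrm I(Y;Y')\le\delta+\log M,\qquad \mathbb E(\log K-2\log m)_+\le\delta+\sqrt\delta+2M/m.$$

*Proof.* Given $(Y,Y')$, draw $k$ from its posterior under $Q$, and write $P$ also for the resulting joint law. The joint divergence is still $\delta$. Conditioning on $k$ first gives $\mathrm I(Y;Y'\mid k)\le\delta$, which proves the first bound.

Let $\iota=\log\frac{P(Y,Y'\mid k)}{P(Y\mid k)P(Y'\mid k)}$. Since $p\log(q/p)\le q-p$, its negative part has mean at most the corresponding total variation distance. Pinsker's inequality gives $\mathbb E\,\iota_+\le\delta+\sqrt\delta$. By Bayes' rule,

$$\log K=\iota+\log\frac{P(k\mid Y)P(k\mid Y')}{P(k)P(k\mid Y,Y')}\le\iota+\log\frac1{P(k)}+\log\frac1{P(k\mid Y,Y')}.$$

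Both reciprocals have mean at most $M$, and $(\log a-\log m)_+\le a/m$. ∎

Averaging Eq. (3) over $u\in[t,s]$ gives

$$U(t,s):=\mathbb E_u\,I(t,u,s)=\frac1{s-t}\int_t^s(r-t)(s-r)D(r)\,dr.$$

Conditioned on its reveal set, a rank-$M$ kernel is still a mixture of $M$ products, and its mean divergence does not increase. Lemma 1 therefore gives

$$U(t,s)\le\delta_M(t,s)+\log M.\tag{4}$$

The next lemma applies the log-odds schedule of Wainwright (2026) inside one step.

> **Lemma 2 (Refinement).** For $\eta\in(0,1]$, the interval $[t,s]$ can be divided into $O(\Lambda_\varepsilon/\eta)$ steps with factorized loss at most $2\eta\,U(t,s)+\zeta\int_t^sD$, where $\zeta=\varepsilon/(4L\log V)$.

*Proof.* Rescale the interval to $[0,1]$. Cut at $1/2$, at the points $\zeta(1+\eta)^i<1/2$ for $i\ge0$, and at their reflections. In the original scale, the two outer steps have length at most $\zeta$. Every other step has length at most $2\eta(r-t)(s-r)/(s-t)$ for each $r$ in it. Apply Eq. (2). ∎

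Over disjoint intervals, the terms containing $\zeta$ sum to at most $\varepsilon/4$.

### A.2 Low-rank models determine their diagonal

Consider $n\ge2$ finite random variables $Y_c$. A *probe* is a pair $y=(c,x)$ with $\Pr(Y_c=x)>0$, and it has probability $\mu(y)=\Pr(Y_c=x)/n$. For $c\ne c'$, let

$$K(y,y')=\frac{\Pr(Y_c=x,\,Y_{c'}=x')}{\Pr(Y_c=x)\Pr(Y_{c'}=x')}.$$

Write $\mathbb E_{\ne}$ for expectation over two independent probes conditioned on $c\ne c'$.

A *pair model* is a function $A(y,y')=\langle z(y),z(y')\rangle$ with $z(y)\in\mathbb R_{\ge0}^M$. Its error and diagonal are

$$e=\mathbb E_{\ne}\big(\sqrt K-\sqrt A\big)^2,\qquad R(y)=A(y,y).$$

Fix $m\ge n$, and let $[R]$ be $R$ clipped to the interval $[1/400,m]$. The *potential* is $\Phi(A)=\mathbb E_\mu\log[R]$.

> **Lemma 3 (Rigidity).** Any two pair models $A,A'$ of the same variables, with errors $e,e'$, satisfy
> $$\text{(a)}\quad\mu(R\ne[R])\lesssim\sqrt{M(e+1/n)},$$
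> $$\text{(b)}\quad|\Phi(A)-\Phi(A')|\lesssim\sqrt{M(e+e'+1/n)}\,\log m.$$

*Proof.* Let $F$ be a symmetric matrix indexed by probes, with rank at most $\rho$ and entries in $[-1,1]$. Consider the matrix $\sqrt{\mu(y)}F(y,y')\sqrt{\mu(y')}$. Its absolute diagonal sum is at most its nuclear norm, which is at most $\sqrt\rho$ times its Frobenius norm. Two probes have the same index with probability $1/n$, so

$$\mathbb E_\mu|F(y,y)|\le\sqrt{\rho\,(1/n+\mathbb E_{\ne}F^2)}.\tag{5}$$

(a) We may assume $e\le1$. Since $\mathbb E_{\ne}K=1$, we have $\mathbb E_{\ne}A\le4$. Set $F=A(y,y')/\sqrt{R(y)R(y')}$ when both diagonal values exceed $n$, and $F=0$ otherwise. Then $F^2\le F\le A/n$, and Eq. (5) gives

$$a:=\mu(R>n)\le\sqrt{5M/n}.$$

Next let $b=\mu(R<1/400)$ and $v=\mathbb E_\mu[z\,\mathbf 1_{R\le n}]$. In $\|v\|^2$, pairs with equal indices contribute at most $1$, and the other pairs at most $4$. Thus $\|v\|\le\sqrt5$. For the event $E=\{R(y)<1/400,\ R(y')\le n\}$,

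$$\mathbb E_{\ne}[K\mathbf 1_E]\ge b-a,\qquad \mathbb E_{\ne}[A\mathbf 1_E]\le2\,\mathbb E_\mu[\langle z,v\rangle\mathbf 1_{R<1/400}]\le\frac{\sqrt5}{10}\,b.$$

The inequality $K\le2A+2(\sqrt K-\sqrt A)^2$ now gives $b-a\le b/2+2e$. Hence $b\le2a+4e$, which proves (a).

(b) Put $S=1+R+R'$ and $F=(A-A')/\sqrt{S(y)S(y')}$. Cauchy–Schwarz gives $A+A'\le\sqrt{S(y)S(y')}$. Therefore $|F|\le1$ and, since $S\ge1$, $F^2\le2(\sqrt A-\sqrt{A'})^2$. By Eq. (5),

$$\mathbb E_\mu\frac{|R-R'|}{S}\le\sqrt{2M(1/n+4e+4e')}.$$

It remains to check that $|\log[R]-\log[R']|\lesssim(\log m)|R-R'|/S$. Suppose $R\ge R'$. If $R\ge2R'+1$, then $(R-R')/S\ge1/3$, and the left side is at most $\log(400m)$. Otherwise $S\le2+3R'$, and the left side is at most $(R-R')/\max\{R',1/400\}\lesssim(R-R')/S$. ∎

### A.3 Proof of Theorem 1 (three-halves law)

> **Lemma 4 (Total dependence).** Let $0\le r_0<\dots<r_m<1$ have common gap $g$, with $m\ge3$. If $\sum_{j=0}^{m-3}\delta_M(r_j,r_{j+3})\le\Delta$, then
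> $$g\int_{r_1}^{r_{m-2}}D\lesssim\sqrt{\min\{M,m\}\,m(1+\Delta)}\,\log(Mm)+\Delta.$$

*Proof.* Put $I_j=I(r_j,r_{j+1},r_{j+2})$ for $0\le j\le m-3$. The triangular weights in Eq. (3) sum to $g$ on $[r_1,r_{m-2}]$, so it suffices to bound $\sum_jI_j$.

For each $j$, choose a rank-$M$ kernel from $r_j$ to $r_{j+3}$ whose factors are strictly positive and whose loss $\delta_j$ is arbitrarily close to optimal. Such kernels are obtained by mixing each factor with a small uniform part. Conditioning on the reveal set and applying Lemma 1 gives $I_j\le\delta_j+\log M$. This settles the case $M>m$, so assume $M\le m$.

**Bins.** Label the $m$ sets $\{i:r_{j-1}<T_i\le r_j\}$ by an independent uniform permutation, and let $c_j$ be the label of the $j$th set. The sets are exchangeable. Hence, given the labelled bins, the positions revealed by $r_0$, and $X$, the order $(c_1,\dots,c_m)$ is uniform.

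Let $Y_c$ be the tokens in bin $c$. Let $\sigma_j$ consist of the labelled bins, $x_{r_0}$, and $(c_i,Y_{c_i})_{i\le j}$. Given $\sigma_j$, the law of $X$ is $P_j=P(\cdot\mid x_{r_j})$.

**Two pair models.** Fix $\sigma_j$ and $c_{j+1}$, which leaves $n_j=m-j-1\ge2$ labels. Take probes $y=(c,x)$ and $y'=(c',x')$ with distinct remaining labels. Consider the next state that reveals exactly the bins $c_{j+1},c,c'$, with contents $u,x,x'$. Let $\Psi$ be its probability under the chosen kernel, and let $\nu$ be the true probability of its reveal set given $x_{r_j}$.

Each component of $\Psi$, and also $\nu$, is a constant times a product over the newly revealed positions. To see this, divide by the positive probability of revealing nothing. Therefore

$$\Psi/\nu=P_j(x)P_j(x')\,W_u(y,y'),\qquad W_u(y,y')=\sum_{k=1}^M\alpha_k(u)z_k(y)z_k(y'),$$

with all factors nonnegative. KL divergence dominates $\sum(\sqrt p-\sqrt q)^2$. Averaging over $\sigma_j$, $c_{j+1}$, and $(c,c')=(c_{j+2},c_{j+3})$ thus gives

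$$\mathbb E\sum_{u,x,x'}\Big(\sqrt{P_j(u,x,x')}-\sqrt{\Psi/\nu}\Big)^2\le\delta_j.\tag{6}$$

Write $K_u(y)=P_j(x\mid u)/P_j(x)$. On the $n_j$ remaining bins, define

$$A_j=\sum_uW_u,\qquad A_j'(y,y')=\frac{W_u(y,y')}{P_j(u)K_u(y)K_u(y')}\quad\text{at }u=Y_{c_{j+1}}.$$

These are pair models under $P_j$ and $P_{j+1}$, respectively. Both have mean error at most $\delta_j$. For $A_j'$, this is Eq. (6) with some nonnegative terms dropped. For $A_j$, use in addition $(\sqrt{\sum a_u}-\sqrt{\sum b_u})^2\le\sum(\sqrt{a_u}-\sqrt{b_u})^2$.

Let $\Phi_j,\Phi_j'$ be their mean potentials, and put $\eta_j=\sqrt{M(\delta_j+1/n_j)}$.

**Revealing a bin lowers the potential.** Take $y=(c_{j+2},Y_{c_{j+2}})$ and $u=Y_{c_{j+1}}$. Abbreviate $K=K_u(y)$, $R=A_j(y,y)$, and $R'=A_j'(y,y)$. Then

$$I_j+\Phi_j'-\Phi_j=\mathbb E\big(\log K+\log[R']-\log[R]\big).$$

Given $(\sigma_j,c_{j+1},y)$, the content $u$ has probability $P_j(u)K_u(y)$. Hence

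$$\mathbb E[KR'\mid\sigma_j,c_{j+1},y]\le\sum_uW_u(y,y)=R.$$

Let $E$ be the event that neither $R$ nor $R'$ is changed by clipping. Lemma 3(a) and Jensen's inequality give $\Pr(E^c)\lesssim\eta_j$. The contribution of $E$ is at most

$$\mathbb E[(KR'/R-1)\mathbf 1_E]\le\Pr(E^c).$$

By Lemma 1, applied conditionally on the state and the bins, the contribution of $E^c$ is at most

$$\Pr(E^c)\big(\log(400m)+2\log m\big)+\delta_j+\sqrt{\delta_j}+2M/m.$$

Since $M/m\le\sqrt{M/m}\le\eta_j$, we obtain

$$I_j+\Phi_j'-\Phi_j\lesssim\eta_j\log m+\delta_j.\tag{7}$$

**Changing the kernel barely raises it.** Let $j\le m-4$. The model $A_j'$ is determined by $\sigma_{j+1}$, and $c_{j+2}$ is uniform among its labels. Deleting this label therefore preserves its mean error and mean potential. After the deletion, $A_j'$ and $A_{j+1}$ model the same variables under the same law. Lemma 3(b) gives

$$\Phi_{j+1}-\Phi_j'\lesssim(\eta_j+\eta_{j+1})\log m.\tag{8}$$

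Now sum Eqs. (7) and (8). The potentials telescope, and $\Phi_0-\Phi'_{m-3}\le\log(400m)$. Finally,

$$\sum_j\eta_j\le\sqrt{Mm\textstyle\sum_j\delta_j}+2\sqrt{Mm},$$

which proves the lemma. ∎

*Proof of Theorem 1.* For some $\theta\in(0,1/3)$, the three grids with shifts $\theta$, $\theta+1/3$, and $\theta+2/3$ have total loss at most $3\Delta$. Set $g=1/(3J)$, $m=3J-1$, and $r_j=\theta/J+jg$. Every interval $(r_j,r_{j+3})$ is a step of one of these grids. Since $r_1<1/J$ and $r_{m-2}>1-1/J$, Lemma 4 gives the first claim.

Now suppose $\Delta\le1$. By Eq. (2), dividing $[r_1,r_{m-2}]$ into $1+\lceil(2/\varepsilon)\int_{r_1}^{r_{m-2}}D\rceil$ equal steps costs at most $\varepsilon/2$. Lemma 4 bounds this number of steps as claimed.

The intervals $[0,r_1]$ and $[r_{m-2},1]$ are also steps of the three grids. By Eq. (4), their values of $U$ sum to at most $3+2\log M$. Apply Lemma 2 with $\eta=\varepsilon/(8(3+2\log M))$. It covers them with $O(\Lambda_\varepsilon\log M/\varepsilon)$ steps at cost at most $\varepsilon/2$. ∎

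### A.4 Proof of Theorem 2 (attainment)

**The source.** The string consists of $G$ independent segments of length $J$, with independently drawn dictionaries. For each level $\ell=1,\dots,J$, a dictionary contains $2^\ell$ independent uniform words $\omega\in\{\pm1\}^J$. Each has prior probability $\pi_\omega=2^{-\ell}/(2J)$. Words are distinguished by their indices, even if they coincide. The remaining probability $1/2$ goes to the background label $\omega=0$. Given its label, a segment has law

$$p_\omega(x)=\prod_{i=1}^J\frac{1+\omega_ix_i/2}{2}.$$

Thus the bits of a word are flipped independently with probability $1/4$. Expectations below include the dictionaries, which we fix only at the end.

Consider a step with $s-t\le1/J$. Condition on the set $S$ already revealed and on the set $B$ revealed in this step. The mixture that we construct will not depend on $B$.

**The posterior of one segment.** Intersect $S$ and $B$ with the segment. The posterior probability $\gamma_\omega$ is proportional to

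$$v_\omega=\pi_\omega\prod_{i\in S}(1+\omega_ix_i/2),\qquad v_0=1/2.$$

Call a word *light* if $v_\omega\le J^{-5}$, *heavy* if $v_\omega>J$, and *medium* otherwise. Put $\kappa=(6\log_2J+1)/(2J)$, so that $\kappa\ge1/J$ and $G\kappa\lesssim1$.

For the true word, the product in $v_\omega$ is independent of the level. The probability that the true label is a medium word is therefore at most $\kappa$.

Given the true label and $x_S$, the weights of the false words are independent and have means $\pi_\omega$. Weighting by $v_\omega/\pi_\omega$ changes the law of the signs $\omega_ix_i$ into their law for a true word. Thus the false medium words have expected total weight at most $\kappa$. By Markov's inequality, the expected number of false heavy words is at most $1/J$.

Transfer the weights of all light words to the background. Call a remaining label of largest weight the *leader*, and call the other remaining labels *rivals*. Let $o_\omega\le1$ be a label's weight divided by the leader's weight. Summing over rivals, put $o=\sum o_\omega$ and $o^{(2)}=\sum_{\omega\ne\omega'}o_\omega o_{\omega'}$. We claim that, uniformly in $S$,

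$$\mathbb E\,o\lesssim\kappa,\qquad\mathbb E\,o^{(2)}\lesssim\kappa^2,\qquad\mathbb E\,o^2\lesssim\kappa.\tag{9}$$

Both sums can only increase if we omit another label in place of the leader. If the true label is a non-light word, omit the heavier of that word and the background. Otherwise omit the background.

The leader has weight at least $1/2$, so a false word contributes at most

$$\xi_\omega=2v_\omega\mathbf 1_{\text{medium}}+\mathbf 1_{\text{heavy}}.$$

Given the true label and $x_S$, these variables are independent and their means sum to at most $3\kappa$. At most one other label remains, and it contributes at most

$$\xi_0=\mathbf 1_{\text{true label medium}}+\frac1J\Big(\frac12+\sum_{\text{false light}}v_\omega\Big).$$

This has mean at most $2\kappa$. A false word with $\xi_\omega\ne0$ does not appear in the last sum, so independence gives $\mathbb E[\xi_0\sum_{\text{false}}\xi_\omega]\le6\kappa^2$. Hence $\mathbb Eo\le5\kappa$ and $\mathbb Eo^{(2)}\le21\kappa^2$. Since $o^2\le o+o^{(2)}$, Eq. (9) follows.

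**The cost of the transfer.** Take densities and $L^2$ norms on $B$ with respect to the leader's law, and set $\Gamma=3^{|B|}$. The density $f_\omega$ of any label is at most $\Gamma$, so $\|f_\omega\|^2\le\Gamma$. When we later average over $S$ and $B$, we have $|B|\sim\mathrm{Bin}(J,s-t)$ and hence $\mathbb E\,\Gamma^4\le e^{80}$.

Let $F$ be the true posterior density on $B$. The density after the transfer is

$$\widetilde F=\frac{1+\sum_{\text{rivals}}o_\omega f_\omega}{1+o}.$$

The dictionary entries on $B$ are independent of all the weights. Over these entries, the terms $\prod_{i\in B}(1+\omega_ix_i/2)-1$ are independent and centered, with variance at most $(5/4)^{|B|}$. The leader's law is at least $2^{-|B|}$ times the uniform law. Therefore

$$\mathbb E\big[\|F-\widetilde F\|^2\mid\text{weights}\big]\le\Gamma\sum_{\text{light}}\gamma_\omega^2\le2\Gamma J^{-5}.$$

Convexity gives $\|\widetilde F-1\|^2\le\Gamma o/(1+o)$. Using $\|F\|^2=1+\|F-1\|^2$ and Eq. (9), we see that $(1+o)\|F\|^2$ and $(1+o)\|\widetilde F\|^2$ both have mean $1+O(\kappa)$. Also, $(1+o)\|F-\widetilde F\|^2$ has mean $O(J^{-5})$.

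Now index the segments by $g$, and put $w_0=\prod_g(1+o_g)^{-1}$. Telescope the difference of products one segment at a time. Cauchy–Schwarz and independence across segments give

$$\mathbb E\,\frac{\|\prod_gF_g-\prod_g\widetilde F_g\|^2}{w_0}\lesssim G^2J^{-5}e^{O(G\kappa)}\lesssim\frac{G^2\kappa^2}{M}.\tag{10}$$

**Reduction to $M$ components.** Expand

$$\prod_g\widetilde F_g=w_0\sum_\alpha o_\alpha f_\alpha.$$

Here $\alpha$ chooses the leader or a rival in each segment. The quantities $o_\alpha$, $f_\alpha$, and $\Gamma_\alpha$ are products over the segments where it chooses a rival. Each $f_\alpha$ is a product density.

Keep the all-leader term. Also keep a heaviest term with exactly one rival, if there is one. Let $\mathcal R$ be the set of other terms, and let $O=\sum_{\mathcal R}o_\alpha$. If $\mathcal R$ is nonempty, treat it as follows.

- If $M\ge3$, replace it by $M-2$ independent draws with probabilities $o_\alpha/O$, and give each draw weight $w_0O/(M-2)$.
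- If $M=2$, give its weight to the all-leader term.

The result $Q$ has at most $M$ components and satisfies $Q\ge w_0$. Put $Z=\sum_{\mathcal R}o_\alpha\Gamma_\alpha$. By the variance of a sample mean, or by convexity when $M=2$,

$$\mathbb E_{\text{draws}}\Big\|Q-\prod_g\widetilde F_g\Big\|^2\le\frac{w_0^2\,OZ}{\max\{M-2,1\}}\le\frac{3w_0^2Z^2}{M}.\tag{11}$$

Write $Z=Z_1+Z_2$, according to whether $\alpha$ has one rival or more. We removed the heaviest one-rival term, so each $o_\alpha^2$ arising in $Z_1^2$ is at most $o_\alpha$ times the coefficient of that term. Summing over distinct one-rival terms and using Eq. (9),

$$\mathbb EZ_1^2\le2\,\mathbb E\sum_{\alpha\ne\alpha'}\Gamma_\alpha^2\Gamma_{\alpha'}^2o_\alpha o_{\alpha'}\lesssim G\kappa^2+G^2\kappa^2.$$

With $a_g=\Gamma_go_g$, we have $Z_2=\sum_{|I|\ge2}\prod_{g\in I}a_g$. Group the terms of its square by the union of the two index sets. Since $\mathbb E(2a_g+a_g^2)\lesssim\kappa$ and $G\kappa\lesssim1$,

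$$\mathbb EZ_2^2\le\sum_{|I|\ge2}\prod_{g\in I}\mathbb E(2a_g+a_g^2)\lesssim G^2\kappa^2.$$

Define the kernel by drawing a component of $Q$, revealing each masked position with probability $(s-t)/(1-t)$, and filling the revealed positions from that component. The weights and components did not depend on $B$, so this kernel has the form (1).

Given $B$, its KL loss is at most its $\chi^2$ loss, which is at most $\|\prod_gF_g-Q\|^2/w_0$. Equations (10) and (11) yield $\mathbb E\,\delta_M(t,s)\lesssim G^2\kappa^2/M$. Summing over the steps, both the shifted and the unshifted loss have mean

$$O\Big(\frac{G^2\log^2J}{MJ}\Big).\tag{12}$$

**The factorized lower bound.** Fix $r\in[1/2,1]$ and two positions $i\ne j$ in one segment. Reveal its other positions with probability $r$. Let $E$ be the event that the true label is a word with weight in $[1,2)$. This event depends only on the label, the flips, and the reveal set, so it is independent of the dictionary.

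For the true word, $\log_2\prod_{a\in S}(1+\omega_ax_a/2)$ is a sum of $J-2$ independent bounded terms. Each has mean $r(\frac34\log_2\frac32-\frac14)>0.09$. For large $J$, the product therefore lies in $[4J,2^J]$ with probability at least $1/2$. In that case exactly one level produces $E$. Hence $\Pr(E)\ge1/(4J)$.

Given $E$, the false words have total weight at most $1$ with probability at least $1/2$. The true word then has posterior probability $\gamma\in[0.4,0.8]$. The posterior covariance of the two tokens is

$$C_{ij}=\frac14\Big(\sum_\omega\gamma_\omega\omega_i\omega_j-\sum_\omega\gamma_\omega\omega_i\sum_\omega\gamma_\omega\omega_j\Big).$$

This is a multilinear function of the true word's entries at $i$ and $j$. The coefficient of their product is $\gamma(1-\gamma)/4\ge0.04$. These entries are still independent uniform signs, and at least one of their four values gives $|C_{ij}|\ge0.04$. Thus

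$$\Pr(|C_{ij}|\ge0.04\mid E)\ge1/8.$$

Condition this probability further on the dictionaries, average over segments and pairs, and call the result $\varphi(r)\in[0,1]$. Set $\varphi=0$ for $r<1/2$. By Pinsker's inequality, two signs with covariance $C$ have mutual information at least $C^2/2$. Therefore, for every choice of dictionaries,

$$D(r)\gtrsim GJ(J-1)\cdot\frac{\varphi(r)}{4J}\gtrsim L\varphi(r).$$

We have $\mathbb E\int\varphi\ge1/16$ and $\int\varphi\le1/2$, so $\int\varphi\ge1/32$ with probability at least $1/16$. By Markov's inequality, some dictionaries satisfy this while the sum of the two losses in Eq. (12) is at most $32$ times its mean. Fix these dictionaries.

Since $0\le\varphi\le1$, we have $\int_t^s(s-r)\varphi(r)\,dr\ge\frac12(\int_t^s\varphi)^2$. By Eq. (2) and Cauchy–Schwarz, every $N$-step grid has factorized loss $\gtrsim L(\int\varphi)^2/N\gtrsim L/N$. ∎

### A.5 Proof of Theorem 3 (few draws)

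Given the true trajectory on the grid, draw the latent vector $\mathbf k\in[M]^d$ from the sampler's posterior. This leaves the joint divergence at most $\Delta$. Let $h_j$ be the trajectory through $t_j$, and let $\mathbf k_j$ be the latents available to the next transition. Let $e_j$ be the mean divergence of that transition from the sampler's product kernel, given $(h_j,\mathbf k_j)$. The chain rule gives $\sum_je_j\le\Delta$.

Conditioning on the reveal set preserves product distributions. Split that set at any intermediate time, which uses only independent randomness. The two parts have mutual information at most $e_j$ given $h_j$, $\mathbf k_j$, and the sets. Removing $\mathbf k_j$ from the conditioning adds at most $\mathrm I(\mathbf k;x_{t_{j+1}}\mid h_j)$. These last terms sum to at most $\mathrm H(\mathbf k)$, so

$$\sum_jU(t_j,t_{j+1})\le\Delta+d\log M.$$

Apply Lemma 2 to every step with $\eta=\min\{1,\varepsilon/(4\Delta+4d\log M)\}$. ∎

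### A.6 Proof of Corollary 1 (unshifted steps)

Refining a grid cannot increase its rank-$M$ loss. To see this, assign each newly revealed position an independent substep, under both the true transition and the model. The divergence is unchanged. Marginals and conditionals of the resulting mixture still have rank $M$, so the chain rule and the Markov property of $q$ give the claim. We may therefore assume that the step size $h$ satisfies $\max\{100,J_*\}\le1/h\lesssim J_*$.

Take $t'\in[1/5,4/5]$, and let $t$ be the grid point with $t\le t'<t+h$. At a fixed state, $q_{t'\to t'+h/2}$ is obtained from $q_{t\to t+h}$ by independently remasking some new tokens. This operation preserves rank and does not increase divergence. The optimal loss at that state is therefore no larger for the shorter step. It is also $O(hL\log V)$, as the factorized kernel shows.

For a state with $b$ revealed tokens, the ratio of its probabilities at times $t'$ and $t$ is

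$$\Big(\frac{t'}t\Big)^b\Big(\frac{1-t'}{1-t}\Big)^{L-b}\le\exp\frac{(t'-t)(b-tL)}{t(1-t)}.$$

This is $O(1)$ when $b\le t'L+\sqrt{L\Lambda_1}$. By Hoeffding's inequality, the other states have probability at most $e^{-2\Lambda_1}\le1/(L\log V)$ at time $t'$. Hence

$$\delta_M(t',t'+h/2)\lesssim\delta_M(t,t+h)+h.$$

Apply Lemma 4 with $g=h/6$ to the points $r_j=1/5+jg\le4/5$. Each grid point $t$ is used at most six times, so the total loss is $O(1)$. ∎

### A.7 Proof of Proposition 1 (set-aware steps)

For this source $D\equiv L\log2$, so Eq. (2) gives $N(1)=\Theta(L)$. Let $Z$ count the pairs whose two positions are both revealed in a given step. A set-aware latent with $2^p$ values can specify the bits of up to $p$ such pairs. Draw all other tokens from their conditional marginals. The loss of the step is then

$$\mathbb E(Z-p)_+\log2\le\mathbb E\binom Z{p+1}\le\Big(\frac{L}{2J^2}\Big)^{p+1}\le\frac1{2J}.$$

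There are at most $J+1$ steps. ∎
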